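# Minimax and Variance-Dependent Regret for Stochastic Contextual MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give two algorithms for stochastic Contextual Markov Decision Processes (CMDPs). Both access finite realizable classes $\mathcal F$ (rewards) and $\mathcal P$ (dynamics) through offline least squares and log loss oracles. Over $T$ episodes with states $S$, actions $A$ and horizon $H$, the first has regret
$$\widetilde O\Big(H\sqrt{T|S||A|\log|\mathcal P|}+\sqrt{T|S|(|A|+H)\log|\mathcal F|}\Big).$$
This turns the product $H|A|$ in the best known bound into a sum, matches the known lower bound, and answers a question of Levy et al. (2026b). The second has a leading term governed by the variance of the optimal value function, and pays for the Eluder dimension only additively. It needs to know neither quantity. A simple switching rule attains the better of the two bounds.

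## 1 Introduction

In episodic reinforcement learning, an agent acts in an unknown Markov Decision Process (MDP) and tries to collect as much reward as an optimal policy. Often the MDP depends on side information that is revealed when the episode begins, such as the profile of a user. Contextual MDPs (Hallak et al., 2015) model this situation. Since a context may never repeat, the learner generalizes through function classes, ideally by solving only ordinary batch regression problems.

Levy et al. (2024) obtained regret $\widetilde O(H^3\sqrt{T|S||A|d_{\mathcal P}\log(|\mathcal F||\mathcal P|)})$ with such offline oracles, where $d_{\mathcal P}$ is the Eluder dimension of the dynamics class. Qian et al. (2024) and Levy et al. (2026a) removed $d_{\mathcal P}$. The best bound to date, due to Levy et al. (2026b), is
$$\widetilde O\Big(H\sqrt{T|S||A|\log|\mathcal P|}+\sqrt{TH|S||A|\log|\mathcal F|}\Big).\tag{1}$$
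Their lower bound has $|A|+H$ in place of $H|A|$, and they ask whether the product is necessary. Moreover, none of these bounds improves when the environment has little noise.

**Contributions.** We address both points.

- The algorithm R-UC³RL shows that the product is not necessary (Theorem 3.1). Its new ingredient is to replay exploration with independent randomness at every step.
- The algorithm V-UC³RL has a variance-dependent leading term and an additive Eluder term (Theorem 3.2). For fixed classes, its regret on noiseless CMDPs is polylogarithmic in $T$.
- An additive Eluder term is necessary for such a guarantee. So is calling the oracle on data that was never observed (Proposition 3.4).

**Comparison with Levy et al. (2024; 2026b).** Theorem 3.1 needs no assumption beyond those of (1). It keeps the first term of (1) and improves the second by a factor of order $\sqrt{\min\{H,|A|\}}$. We inherit counterfactual counts from Xu and Zeevi (2020), Levy and Mansour (2023) and Levy et al. (2024). We evaluate them under the latest model, as Levy et al. (2026a) do. We measure model error on whole trajectories, following Foster et al. (2021) and Levy et al. (2026b).

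**The variance-dependent literature.** Our variance measure follows the tabular results of Talebi and Maillard (2018) and Zanette and Brunskill (2019). With general function approximation, the bounds of Huang et al. (2023) and Wang et al. (2025) multiply a variance by an Eluder dimension. Jia et al. (2024) discovered the additive role of the Eluder dimension in contextual bandits. Their additive upper bounds assume revealed variances or Gaussian noise, and rely on confidence sets and online estimation. Parts (b) and (c) of Proposition 3.4 adapt their construction.

**Additional Related Work.** Our induction over epochs is in the style of Agarwal et al. (2014) and Simchi-Levi and Xu (2022). Foster et al. (2018) compute confidence intervals by adding artificial points to a regression problem, and refitting a likelihood with a hypothetical outcome appears in Roos and Rissanen (2008). Trading value against model fit goes back to Kumar and Becker (1982). Recursions that lose a factor $1+O(1/H)$ per step are used by Azar et al. (2017).

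## 2 Preliminaries

### 2.1 Episodic Loop-Free MDPs

The finite state space is partitioned into layers $S_0=\{s_0\},S_1,\dots,S_H=\{s_H\}$. Let $X_h=S_h\times A$ and $X=\bigcup_{h<H}X_h$. Playing $x\in X_h$ yields a reward in $[0,1]$ with mean $f(x)$ and, independently, a next state drawn from a distribution $P(x)$ on $S_{h+1}$.

A policy maps states to distributions over actions and uses fresh randomness at each step. We write $\mathbb P^{\pi,P}$ for the law of the state-action trajectory and $q(x\mid\pi,P)$ for the probability that it visits $x$. For a vector $N$ on $X$, put $N(s)=\sum_aN(s,a)$. The mean of a function $V$ under a distribution $p$ is $pV$. All value functions vanish at $s_H$.

### 2.2 Problem Setup: Stochastic CMDPs

Each context $c$ in a finite set determines mean rewards $f_\star(c,\cdot)$ and dynamics $P_\star(c,\cdot)$. In episode $t$, the learner sees a context $c_t$, drawn independently from an unknown distribution. It plays a policy $\pi_t$ for this context and observes the trajectory and the rewards.

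We usually omit the context from the notation. The symbol $\mathbb E_c$ averages over a fresh context with the history held fixed. Let $V^\star,Q^\star$ be the optimal value functions, and define
$$q^\pi=q(\cdot\mid\pi,P_\star),\qquad \mathrm{gap}(s,a)=V^\star(s)-Q^\star(s,a),$$
$$\mathrm{reg}(\pi)=V^\star(s_0)-\langle q^\pi,f_\star\rangle=\langle q^\pi,\mathrm{gap}\rangle.$$
The regret $\mathrm{Reg}_T$ is the sum over $t\le T$ of $\mathrm{reg}(\pi_t)$ in context $c_t$. The variance of the CMDP is
$$\mathcal V=\mathbb E_c\sum_{x\in X}\sigma^2(x),\qquad \sigma^2(x)=\mathrm{Var}_{s'\sim P_\star(x)}V^\star(s').$$

### 2.3 Metric Eluder Dimension

Let $\mathcal G$ be a class of maps into a space with metric $\mathsf d$. A point $z$ is $\epsilon$-independent of $z_1,\dots,z_k$ if some $g,g'\in\mathcal G$ satisfy $\sum_i\mathsf d^2(g(z_i),g'(z_i))\le\epsilon^2$ and $\mathsf d(g(z),g'(z))>\epsilon$. The Eluder dimension at scale $\epsilon_0$ is the greatest length of a sequence in which each point is $\epsilon$-independent of its predecessors for some $\epsilon\ge\epsilon_0$ (Russo and Van Roy, 2013; Levy et al., 2024). We replace a dimension of $0$ by $1$.

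For distributions we use the Hellinger distance, $D^2(p,p')=\sum_y(\sqrt{p(y)}-\sqrt{p'(y)})^2\le2$. It satisfies $D^2/2\le\mathrm{TV}\le D$. By Foster et al. (2024, Lemma D.2), every policy $\pi$ and dynamics $P,P'$ satisfy
$$D^2(\mathbb P^{\pi,P},\mathbb P^{\pi,P'})\le7\sum_xq(x\mid\pi,P)\,D^2(P(x),P'(x)).\tag{2}$$

### 2.4 Function Class Assumptions

**Realizability.** We are given a finite class $\mathcal F\ni f_\star$ of $[0,1]$-valued functions and a finite class $\mathcal P\ni P_\star$ of layered dynamics. Both are defined on points $z=(c,x)$.

**Offline regression oracles.** Given a dataset, the least squares (LSR) oracle minimizes the squared loss over $\mathcal F$, and the log loss (LLR) oracle minimizes the negative log-likelihood over $\mathcal P$. We write $\mathrm{Loss}_t$ for either loss on the episodes before $t$, and $\hat f_t,\hat P_t$ for the minimizers. All ties are broken by fixed rules.

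**Parameters.** Let $\nu\in(0,1/2]$ be a known number such that the reward noise is $\nu$-sub-Gaussian. The choice $\nu=1/2$ is always valid. Let $d_{\mathcal P}$ be the Hellinger Eluder dimension of $\mathcal P$ at scale $T^{-1/2}$, and $d_{\mathcal F}$ the Eluder dimension of $\mathcal F$ at scale $\nu/\sqrt H$. For $\delta\in(0,1)$, set
$$L_0=\log\frac{10T}{\delta},\quad L_{\mathcal F}=L_0+\log|\mathcal F|,\quad L_{\mathcal P}=L_0+\log|\mathcal P|,\quad L=\lceil L_{\mathcal F}+L_{\mathcal P}\rceil,\quad \iota=\log\frac{2TH}{\nu}.$$

## 3 Algorithms and Main Results

Both algorithms use the counterfactual counts
$$\hat N_t(x)=\sum_{i<t}q(x\mid\pi_i,\hat P_t),$$
where $\pi_i$ is the policy that episode $i$ would have played in the current context. On seeing a context, the learner therefore computes $\pi_1,\dots,\pi_t$ in order, each from the data available at its time. Each $\pi_t$ is deterministic and greedy for a function $\tilde Q_t$, computed backwards with $\tilde V_t(s)=\max_a\tilde Q_t(s,a)$.

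**The worst case.** The first algorithm freezes its reward estimate and explores. It then merges the exploration policies into one randomized policy, plays that policy, and refits the rewards. With $\phi_\lambda(N)=\lambda/(\lambda+N)$, its reward bonus is
$$b[N](s,a)=\phi_\lambda(N(s,a))+\phi_{H\lambda}(N(s)).$$
The factor $H$ is attached only to state counts, which is why the bound contains $|A|+H$.

> **Algorithm 1: Replay UC³RL (R-UC³RL).** Take $\nu=1/2$ and any $f^{(1)}\in\mathcal F$. In epoch $m=1,2,\dots$, set
> $$n=2^{m-1},\qquad \lambda=\sqrt{\frac{n(L_{\mathcal F}+HL_{\mathcal P})}{|S|(|A|+H)\iota}},\qquad \kappa=\sqrt{\frac{nL_{\mathcal P}}{|S||A|\iota}}.$$
> 1. *Explore.* Reset the data and the counts. For $t=1,\dots,n$, play the greedy policy $\pi_t$ of
> $$\tilde Q_t(x)=\min\Big\{65H,\ f^{(m)}(x)+32\,b[\hat N_t](x)+130H\phi_\kappa(\hat N_t(x))+\hat P_t(x)\tilde V_t\Big\}.$$
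> 2. *Replay.* For $n$ episodes, play $\mu(a\mid s)=\hat N_{n+1}(s,a)/\hat N_{n+1}(s)$, taken uniform if the denominator is zero.
> 3. *Refit.* Let $f^{(m+1)}$ be the LSR fit to these $n$ replay episodes.

**Theorem 3.1 (R-UC³RL regret bound).** With probability at least $1-\delta$, Algorithm 1 has $\mathrm{Reg}_T=O(\mathcal R(T))$, where
$$\mathcal R(n)=H\sqrt{n|S||A|L_{\mathcal P}\,\iota}+\sqrt{n|S|(|A|+H)L_{\mathcal F}\,\iota}.$$

Up to logarithmic factors, this matches Theorem 6.1 of Levy et al. (2026b) in the parameter range of that lower bound. Their factor $|A|+H$ requires a budget of at least $\sqrt{8T|S|}$ on $|\mathcal F|$.

**Adapting to the variance.** A fitted model can report zero variance because it has missed a possible transition. To guard against this, the second algorithm builds upper envelopes from $w=4HL$ artificial samples. Let $\ell_t(P)=\mathrm{Loss}_t(P)-\mathrm{Loss}_t(\hat P_t)$, and define
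$$U_t(s'\mid z)=e^{1/(2H)}\max_{P\in\mathcal P}P(s'\mid z)\,e^{-\ell_t(P)/w},\qquad \bar f_t(z)=\min\{1,\ f_t^z(z)+\nu/\sqrt H\}.$$
A maximizer for $U_t$ is the LLR fit after adding $w$ copies of the transition $(z,s')$. The function $f_t^z$ is the LSR fit after adding $w$ copies of $z$ with reward $1$.

The planner may use any reward and transition below the envelopes, but pays for departing from the fitted ones. The price is measured in the metric $\rho$ given by
$$\rho^2\big((y,p),(y',p')\big)=\min\Big\{\frac{(y-y')^2}{\nu^2},\frac1H\Big\}+\min\Big\{D^2(p,p'),\frac1H\Big\}.$$

> **Algorithm 2: Variance-adaptive UC³RL (V-UC³RL).** Set $B_1=1$. For $t=1,\dots,T$:
> 1. Fit $\hat f_t,\hat P_t$ and set $\gamma_t=2500\,TL/B_t$.
> 2. Play the greedy policy $\pi_t$ of
> $$\tilde Q_t(x)=\max_{y,p}\Big\{y+p\tilde V_t-\frac{\hat N_t(x)}{\gamma_t}\rho^2\big((y,p),(\hat f_t(x),\hat P_t(x))\big)\Big\},\tag{3}$$
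> where $0\le y\le\bar f_t(x)$ and $p$ is a distribution with $p\le U_t(\cdot\mid x)$.
> 3. Observe the total reward $G_t$. Set $J_t=\tilde V_t(s_0)-G_t$ and $B_{t+1}=\max\{B_t,\sum_{i\le t}J_i\}$.

**Theorem 3.2 (V-UC³RL regret bound).** Let $\mathcal V_\nu=\mathcal V+\nu^2|S||A|$. With probability at least $1-\delta$, Algorithm 2 has $\mathrm{Reg}_T=O(\mathcal R_{\rm var})$, where
$$\mathcal R_{\rm var}=\sqrt{T\mathcal V_\nu L\iota}+H^2|S|\,d_{\mathcal P}L\iota^2+\min\Big\{Hd_{\mathcal F}L\iota^2,\ \sqrt{TH|S||A|L\iota}\Big\}.$$

For example, suppose $V^\star$ varies by $O(1)$ within each layer. Then the leading term is $O(\sqrt{T|S||A|L\iota})$, even when returns are of order $H$. If transitions and rewards are deterministic, we may take $\nu=(4T|S||A|)^{-1/2}$, and the regret is $\widetilde O((H^2|S|d_{\mathcal P}+Hd_{\mathcal F})L)$.

**Corollary 3.3.** Run Algorithm 2 until $B_t>\mathcal R(T)$, and then start Algorithm 1. With probability at least $1-2\delta$, the regret is $O(\min\{\mathcal R(T),\mathcal R_{\rm var}\})$.

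**Proposition 3.4 (Lower bounds).** Let $|A|\ge2$, $|S|\ge6H$, $H\ge2\log_2|S|$ and $T\ge|S||A|$. The following hold for instances with known deterministic rewards and $|\mathcal P|\le T$.

- (a) For $0<v\le H^2|S||A|/128$, every learner has expected regret $\Omega(\sqrt{vT})$ on some instance with $\mathcal V\le v$ and $d_{\mathcal P}\le|S||A|$.
- (b) For $d\ge|S||A|$, every learner has expected regret $\Omega(H\min\{d,\sqrt{T|S||A|}\})$ on some instance with $\mathcal V=0$ and $d_{\mathcal P}\le d$.
- (c) Suppose a learner accesses $\mathcal P$ only by LLR calls on observed transitions. For some tie-breaking rule, it has expected regret $\Omega(H\sqrt{T|S||A|})$ on an instance with $\mathcal V=0$, $|\mathcal P|=2$ and $d_{\mathcal P}=1$.

Part (c) applies to the algorithms of Levy et al. (2024; 2026a; 2026b). On the same instances, Theorem 3.2 gives regret $\widetilde O(H^2|S|)$.

**Computational efficiency.** Algorithm 1 makes $O(T)$ LLR calls and $O(\log T)$ LSR calls. Algorithm 2 makes $O(T^2|S|^2|A|)$ calls.

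The remaining work is polynomial in $T,|S|,|A|,H$. Indeed, (3) separates in $y$ and $p$, and each part is the larger of a concave program and a linear program. It suffices to solve (3) to accuracy $1/(H\gamma_t)$ by a fixed routine that returns a feasible pair at least as good as $(\hat f_t(x),\hat P_t(x))$. That pair is feasible: $U_t\ge\hat P_t$, and comparing the two LSR objectives gives $f^z_t(z)\ge\hat f_t(z)$. In particular, $\tilde V_t\in[0,H]$ in Algorithm 2.

## 4 Analysis

The analysis has four steps:

1. Bound the errors of the oracles and of the counts.
2. Derive confidence bounds from replay and from artificial samples.
3. Show that each planner is nearly optimistic, at a bounded cost.
4. Sum over the episodes.

Proofs of the lemmas are in Appendix B.

### A Key Technical Challenge

A reward function may be wrong at all $H$ steps of a rarely seen trajectory. Least squares therefore controls the expectation of $\min\{1,\sum_h\text{error}^2\}$, and removing the truncation can cost a factor $H$. This is the source of the product in (1).

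Independent randomization keeps rarely chosen actions from clustering in one episode. Along any single deterministic policy, only the frequently chosen actions then lose the factor $H$.

**Lemma 4.1 (Spreading).** Let $\mu$ be a policy, $P$ any dynamics, $q=q(\cdot\mid\mu,P)$ and $\Delta:X\to[-1,1]$. For every deterministic policy $\pi$,
$$\sum_{s\ne s_H}\min\Big\{q(s,\pi(s)),\frac{q(s)}H\Big\}\Delta^2(s,\pi(s))\le2\,\mathbb E_{\mu,P}\min\Big\{1,\sum_h\Delta^2(x_h)\Big\}.$$

### Step 1: Establishing Oracle Guarantees

Consider a run of episodes in which each context-dependent policy $\pi_i$ is fixed before $c_i$ is drawn. For each context, define
$$\beta_t=\sum_{i<t}D^2(\mathbb P^{\pi_i,\hat P_t},\mathbb P^{\pi_i,P_\star}),\qquad \alpha_t=\sum_{i<t}\mathbb E_{\pi_i,P_\star}\min\Big\{1,\frac1{\nu^2}\sum_h(\hat f_t-f_\star)^2(x_h)\Big\}.$$
Let $z^i_h$ be the point visited at step $h$ of episode $i$.

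**Lemma 4.2 (Oracle bounds).** Outside four events of probability at most $\delta/(10T)$ each, the following hold for all $t$, $P\in\mathcal P$ and $f\in\mathcal F$.

- (a) $\sum_{i<t,h}D^2(P(z^i_h),P_\star(z^i_h))\le\mathrm{Loss}_t(P)-\mathrm{Loss}_t(P_\star)+2L_{\mathcal P}$.
- (b) $\mathbb E_c\beta_t\le2L_{\mathcal P}$.
- (c) $\sum_{i<t,h}(f-f_\star)^2(z^i_h)\le2(\mathrm{Loss}_t(f)-\mathrm{Loss}_t(f_\star))+8\nu^2L_{\mathcal F}$.
- (d) $\mathbb E_c\alpha_t\le18L_{\mathcal F}$.

We next compare $\hat N_t$ with the true counts $N_t=\sum_{i<t}q^{\pi_i}$. Write $D_t(x)=D(\hat P_t(x),P_\star(x))$.

**Lemma 4.3 (Counts).** Suppose the $\pi_i$ are deterministic. For every context and $t$, there are $M,\xi:X\to[0,\infty)$ with
$$N_t+\hat N_t=2M+\xi,\qquad \sum_xM(x)D_t^2(x)=\beta_t,\qquad \sum_{x\in X_h}\xi(x)\le\beta_t\quad\text{for all }h.$$
Moreover, $N_t\le2\hat N_t+2\xi$ and $\hat N_t\le2N_t+2\xi$.

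### Step 2: Constructing Confidence Bounds

In epoch $m$ of Algorithm 1, let $\beta=\beta_{n+1}$ refer to the exploration run and $\alpha=\alpha_{n+1}$ to the replay run. Let $\bar r_m=\frac1n\sum_{t\le n}\mathrm{reg}(\pi_t)$ be the average regret of the exploration policies.

**Lemma 4.4 (Confidence after replay).** Let $\zeta_m=(\alpha+28H\beta)/\lambda$. For every context and deterministic $\pi$,
$$\langle q^\pi,|f^{(m+1)}-f_\star|\rangle\le4\langle q^\pi,b[N_{n+1}]\rangle+\zeta_m.$$
In addition, $\mathrm{reg}(\mu)\le\bar r_m+7H\sqrt{H\beta/n}$.

For Algorithm 2, let $\theta=e^{1/H}$, and measure the excess of the envelopes by
$$u^P_t(z)=\min\Big\{1,\sum_{s'}\big(U_t(s'\mid z)-\theta P_\star(s'\mid z)\big)_+\Big\},\qquad u^R_t=(\bar f_t-f_\star)\,\mathbb I\big[\bar f_t-f_\star>2\nu/\sqrt H\big].$$

**Lemma 4.5 (Envelopes).** Under Lemma 4.2, $P_\star\le U_t$ and $f_\star\le\bar f_t$ everywhere. Outside two further events of probability at most $\delta/(10T)$ each,
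$$\sum_{t\le T}\mathbb E_c\langle q^{\pi_t},u^P_t\rangle=O(H|S|d_{\mathcal P}L\iota^2),\qquad \sum_{t\le T}\mathbb E_c\langle q^{\pi_t},u^R_t\rangle=O(Hd_{\mathcal F}L\iota^2).$$

### Step 3: Establishing Optimism Lemmas

**Lemma 4.6 (Exploration in Algorithm 1).** Suppose Lemma 4.2 holds for the exploration run of epoch $m$. There is a function $\varepsilon_m\ge0$ of the context, with $\mathbb E_c\varepsilon_m=O(\mathcal R(n)/n)$, such that every deterministic $\pi$ satisfies
$$\langle q^\pi,f^{(m)}+16\,b[N_{n+1}]\rangle\le\frac1n\sum_{t\le n}\langle q^{\pi_t},f^{(m)}\rangle+\varepsilon_m.$$

For Algorithm 2, define the shortfall in optimism and an upper bound on $\mathrm{reg}(\pi_t)$ by
$$o_t=\big(V^\star(s_0)-\tilde V_t(s_0)\big)_+,\qquad Y_t=\big(\tilde V_t(s_0)-V^\star(s_0)\big)_++\mathrm{reg}(\pi_t).$$
Both lie in $[0,H]$. Also put
$$\epsilon_t=\frac{1+2\alpha_t+6\beta_t}{\gamma_t},\qquad \omega_t=\frac{\gamma_t}{1+N_t},\qquad \psi_t=\min\{H\omega_t,\ 4\nu^2\omega_t+u^R_t\}.$$

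**Lemma 4.7 (Optimism and its cost in Algorithm 2).** Under Lemma 4.2, $\mathbb E_c\epsilon_t\le B_t/(50T)$. In every context, $o_t\le\epsilon_t$ and
$$Y_t\le6\epsilon_t+3\langle q^{\pi_t},g_t\rangle,\qquad\text{where } g_t=\psi_t+54\sigma^2\omega_t+5Hu^P_t.$$

### Step 4: Deriving the Regret Bounds

**Proof of Theorem 3.1.** If $T<L_0$, then $HT\le\mathcal R(T)$ and there is nothing to prove. Otherwise, extend the last epoch to its end, which can only increase the regret. There are at most $T$ epochs, each with $n\le T$. So Lemma 4.2 holds for both runs of all epochs with probability at least $1-0.8\delta$.

For each context, define
$$Z_m=\max_{\pi\text{ deterministic}}\Big\{\langle q^\pi,|f^{(m)}-f_\star|\rangle-\tfrac12\mathrm{reg}(\pi)\Big\}\in[0,H].$$
Replacing $f^{(m)}$ by $f_\star$ on both sides of Lemma 4.6 gives
$$\tfrac12\bar r_m+16\langle q^\pi,b[N_{n+1}]\rangle\le\tfrac32\mathrm{reg}(\pi)+2Z_m+\varepsilon_m.\tag{4}$$
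For an optimal $\pi$, this yields $\bar r_m\le4Z_m+2\varepsilon_m$. Dividing (4) by $4$ and inserting it into Lemma 4.4 yields
$$Z_{m+1}\le\tfrac12Z_m+\tfrac14\varepsilon_m+\zeta_m.$$

By Lemma 4.2 and $H(|A|+H)\le2H^2|A|$, we have $\mathbb E_c\zeta_m=O(\mathcal R(n)/n)$. Since $\mathcal R(n)/n=\mathcal R(1)2^{-(m-1)/2}$ and $Z_1\le H\le\mathcal R(1)$, unrolling the recursion gives $\mathbb E_cZ_m=O(\mathcal R(n)/n)$. The same bound follows for $\mathbb E_c\bar r_m$. It also holds for $\mathbb E_c\mathrm{reg}(\mu)$, by Lemma 4.4, Jensen's inequality and $H\le|S|$.

The context-averaged regret of an epoch is thus $O(\mathcal R(n))$, and these bounds sum geometrically to $O(\mathcal R(T))$. Lemma C.1(ii) transfers the bound to $\mathrm{Reg}_T$, at an additive cost of $HL_0\le\mathcal R(T)$. ∎

For Algorithm 2, the observed quantity $B_t$ certifies the regret. Let $\Gamma=3\sqrt{T\mathcal V_\nu L_0}+50HL_0$.

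**Lemma 4.8 (Self-tuning).** With probability at least $1-\delta$, the regret of the first $k$ episodes is $O(B_{k+1}+\Gamma)$ for all $k\le T$, and $B_{T+1}=O(\mathcal R_{\rm var})$.

**Proofs of Theorem 3.2 and Corollary 3.3.** The theorem follows because $\Gamma=O(\mathcal R_{\rm var})$.

For the corollary, if $T<L_0$ then $HT$ is below both bounds. Otherwise $\Gamma=O(\mathcal R(T))$, since $\mathcal V_\nu\le H^2|S||A|$. The first phase is a prefix of a run of Algorithm 2. At its end, $B_{k+1}$ is both at most $\mathcal R(T)+H$ and $O(\mathcal R_{\rm var})$. The second phase costs $O(\mathcal R(T))$, and it occurs only if $\mathcal R(T)<B_{k+1}=O(\mathcal R_{\rm var})$. ∎

## 5 Discussion and Conclusion

Offline regression attains the minimax rate in both the dynamics term and the reward term. Artificial samples let the same oracles go below that rate when the variance is small, at an additive price in the Eluder dimension.

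Two gaps remain. The additive dynamics term in Theorem 3.2 exceeds its lower bound $Hd_{\mathcal P}$ by a factor $H|S|L\iota^2$. The known lower bound with $|A|+H$ also does not cover very small reward classes. It would be useful, too, to adapt to an unknown $\nu$ and to reduce the number of oracle calls in Algorithm 2.

## A Metric Eluder Dimension

The next lemma uses the counting argument of Russo and Van Roy (2013).

**Lemma A.1.** Let $\mathcal G$ have Eluder dimension $d$ at scale $\epsilon_0\le1$, for a metric $\mathsf d\le2$. For arbitrary $g_\star,g_{t,h}\in\mathcal G$, let
$$\Delta_{t,h}=\mathsf d(g_{t,h}(z^t_h),g_\star(z^t_h)),\qquad \Lambda_{t,h}=\sum_{i<t,\,j<H}\mathsf d^2(g_{t,h}(z^i_j),g_\star(z^i_j)).$$
For $K\ge H$, with the convention $1/0=\infty$,
$$\sum_{t\le T,\,h<H:\ \Delta_{t,h}>\epsilon_0}\min\{1,K\Delta_{t,h}^2/\Lambda_{t,h}\}=O\big(Kd\log(2TH)\log(2/\epsilon_0)\big).$$

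*Proof.* Fix $\epsilon\ge\epsilon_0$ and $a>0$. We first show that at most $(a+H)d$ indices have $\Delta_{t,h}>\epsilon$ and $\Lambda_{t,h}\le a\epsilon^2$.

Place their points chronologically into $\lfloor a\rfloor+H$ lists. When $(t,h)$ arrives, at most $H-1$ lists contain a point of episode $t$. Among the other lists, at most $\lfloor a\rfloor$ carry total squared distance above $\epsilon^2$ between $g_{t,h}$ and $g_\star$. So $z^t_h$ is $\epsilon$-independent of some list, and we append it there. No list exceeds length $d$, which proves the claim.

Now group the indices by $\epsilon<\Delta_{t,h}\le2\epsilon$, with $\epsilon=2^j\epsilon_0$. There are $O(\log(2/\epsilon_0))$ groups. Within a group, at most $(4K/y+H)d$ terms exceed $y$. The group therefore contributes at most $1+\int_{1/(TH)}^1(4K/y+H)d\,\mathrm dy=O(Kd\log(2TH))$. ∎

## B Proofs

### B.1 Spreading

**Proof of Lemma 4.1.** Run $\mu$ in $P$. Whenever it plays $x=(s,\pi(s))$, mark the step independently with probability
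$$\Delta^2(x)\min\Big\{1,\frac1{H\mu(\pi(s)\mid s)}\Big\}.$$
The expected number of marks is the left side of the lemma.

Whatever the past and the current state, a step is marked with probability at most $1/H$. Hence at most one further mark is expected after the first. The expected number of marks is therefore at most twice the probability that there is a mark. Given the trajectory, that probability is at most $\min\{1,\sum_h\Delta^2(x_h)\}$. ∎

### B.2 Oracle Bounds (Step 1)

**Proof of Lemma 4.2.** Each part uses Ville's inequality (Appendix C) and a union bound over the class.

(a) Given $z$, the variable $\sqrt{P(s'\mid z)/P_\star(s'\mid z)}$ has mean $1-D^2/2\le e^{-D^2/2}$, where $D=D(P(z),P_\star(z))$. So the product over steps of these variables, each multiplied by $e^{D^2/2}$, is a supermartingale. Take logarithms.

(b) Apply the same argument to whole episodes. The square root of the likelihood ratio of episode $i$ has conditional mean $1-\frac12\mathbb E_cD^2(\mathbb P^{\pi_i,P},\mathbb P^{\pi_i,P_\star})$. Then use $\mathrm{Loss}_t(\hat P_t)\le\mathrm{Loss}_t(P_\star)$.

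(c) At a step with error $\Delta=f-f_\star$ and noise $\eta$, the loss difference is $\Delta^2-2\Delta\eta$. Sub-Gaussianity gives $\mathbb E\exp\big((2\Delta\eta-\Delta^2/2)/(4\nu^2)\big)\le1$. Hence $\sum(2\Delta\eta-\Delta^2/2)\le4\nu^2L_{\mathcal F}$, which rearranges to (c).

(d) For each $f$, apply Lemma C.1(i) to the variables $\min\{1,\nu^{-2}\sum_h(f-f_\star)^2(z^i_h)\}$. For $f=\hat f_t$, their sum over $i<t$ is at most $8L_{\mathcal F}$ by (c). ∎

**Proof of Lemma 4.3.** Fix $i<t$. For $x\in X_h$, let
$$k_i(x)=\sum_\tau\sqrt{\mathbb P^{\pi_i,\hat P_t}(\tau)\,\mathbb P^{\pi_i,P_\star}(\tau)},$$
where $\tau$ ranges over trajectory prefixes ending in $x$. Let $a_h=\sum_{x\in X_h}k_i(x)$ for $h<H$, and let $a_H$ be the same sum over complete trajectories. Then $a_0=1$ and
$$a_{h+1}=\sum_{x\in X_h}k_i(x)\big(1-D_t^2(x)/2\big).$$
Telescoping gives $\sum_xk_i(x)D_t^2(x)=2-2a_H$, which is the $i$-th summand of $\beta_t$. Also,
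$$\sum_{x\in X_h}\big(q^{\pi_i}(x)+q(x\mid\pi_i,\hat P_t)-2k_i(x)\big)=2-2a_h\le2-2a_H.$$
Take $M=\sum_ik_i$ and $\xi=N_t+\hat N_t-2M$. Cauchy–Schwarz gives $M\le(N_t\hat N_t)^{1/2}$, so $\xi\ge(N_t^{1/2}-\hat N_t^{1/2})^2$. This implies $\xi\ge0$ and the last two inequalities. ∎

We record a consequence. If $a\ge2\beta_t$, then for both pair counts and state counts,
$$\tfrac12\phi_a(N_t)\le\phi_a(\hat N_t)\le2\phi_a(N_t).\tag{5}$$

### B.3 Confidence Bounds (Step 2)

**Proof of Lemma 4.4.** Drop the subscript $n+1$. Induction over the layers gives $q(\cdot\mid\mu,\hat P)=\hat N/n$. By Lemma 4.3,
$$\sum_x\hat N(x)D^2(x)\le\sum_x(2M+\xi)(x)D^2(x)\le4H\beta.$$
Thus (2) gives
$$D^2(\mathbb P^{\mu,\hat P},\mathbb P^{\mu,P_\star})\le28H\beta/n.\tag{6}$$

Under $\hat P$, the value of $\mu$ equals the average value of the $\pi_t$. Passing to $P_\star$ changes the former by at most $H\sqrt{28H\beta/n}$ and the latter by at most $H\sqrt{\beta/n}$. This proves the second claim.

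For the first claim we may assume $\beta\le\lambda/2$, since otherwise $\zeta_m>H$. Put $\Delta=f^{(m+1)}-f_\star$ and $N'(s,a)=\min\{\hat N(s,a),\hat N(s)/H\}$. Apply Lemma 4.1 under $\hat P$. Then change the measure to $P_\star$, using (6) and the pointwise bound $p'\le2p+2(\sqrt{p'}-\sqrt p)^2$. We obtain
$$\sum_sN'(s,\pi(s))\,\Delta^2(s,\pi(s))\le4\alpha+112H\beta.$$

At every pair, $|\Delta|\le2\phi_\lambda(N')+N'\Delta^2/(4\lambda)$. If $N'\le\lambda$, this holds because $2\phi_\lambda(N')\ge1$. Otherwise it follows from AM–GM and $\lambda/N'\le2\phi_\lambda(N')$.

Finally, $\phi_\lambda(N')\le b[\hat N]\le2b[N]$ by (5). Multiply by $q^\pi$ and sum over pairs, noting that $q^\pi\le1$ is supported on the pairs $(s,\pi(s))$. ∎

**Proof of Lemma 4.5.** *Dynamics.* Lemma 4.2(a) gives $\ell_t(P_\star)\le2L=w/(2H)$, so $U_t\ge P_\star$.

Suppose $U_t(s'\mid z)>0$ is attained by $P$, and let $a=(2L+\ell_t(P))/w$. Then $U_t(s'\mid z)=\theta e^{-a}P(s'\mid z)$. For $p,p'\ge0$, Young's inequality gives
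$$e^{-a}p-p'\le\frac{(\sqrt p-\sqrt{p'})^2}{e^a-1}\le\frac{(\sqrt p-\sqrt{p'})^2}{a}.$$
Hence, for $z$ in layer $h$,
$$u_t^P(z)\le3w|S_{h+1}|\max_{P\in\mathcal P}\frac{D^2(P(z),P_\star(z))}{2L+\ell_t(P)}.$$
Let $g_{t,h}$ be a maximizer at $z^t_h$, and use the notation of Lemma A.1. Lemma 4.2(a) shows that the denominator is at least $\Lambda_{t,h}$. The indices with $\Delta_{t,h}\le T^{-1/2}$ contribute at most $3w|S|/(2L)=6H|S|$ to $\sum_{t,h}u_t^P(z^t_h)$. By Lemma A.1 with $K=3w|S|$, the others contribute $O(H|S|d_{\mathcal P}L\iota^2)$.

*Rewards.* Write $f=f^z_t$. Its optimality gives
$$\mathrm{Loss}_t(f)-\mathrm{Loss}_t(f_\star)\le w\big[(1-f_\star(z))^2-(1-f(z))^2\big].\tag{7}$$
By Lemma 4.2(c), the left side is at least $-4\nu^2L=-w\nu^2/H$. So $1-f(z)\le1-f_\star(z)+\nu/\sqrt H$, which proves $\bar f_t\ge f_\star$.

If $u_t^R(z)>0$, then $\Delta=f(z)-f_\star(z)$ exceeds $\nu/\sqrt H$, and $u_t^R(z)\le2\Delta$. By (7) and Lemma 4.2(c), the past squared error of $f$ satisfies
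$$\Lambda\le4w\Delta+8\nu^2L\le6w\Delta.$$
Thus $u_t^R(z)\le\min\{1,12w\Delta^2/\Lambda\}$, and Lemma A.1 gives $\sum_{t,h}u^R_t(z^t_h)=O(Hd_{\mathcal F}L\iota^2)$.

Both excess functions are determined before episode $t$ and sum to at most $H$ within it. Lemma C.1(i) converts the realized sums into the stated ones, at an additive cost of $2HL_0$. ∎

### B.4 Establishing Optimism Lemmas (Step 3)

**Proof of Lemma 4.6.** Fix a context, and call $t$ *good* if $1+\beta_t\le\min\{\lambda,\kappa\}/2$. For good $t$,
$$\mathrm{TV}(\hat P_t(x),P_\star(x))\le2\phi_\kappa(\hat N_t(x))+M(x)D_t^2(x)/\kappa.$$
This is trivial if $\hat N_t(x)\le\kappa$. Otherwise $\hat N_t(x)\ge2\xi(x)$, so $\hat N_t(x)\le4M(x)$, and we use $D_t\le\kappa/\hat N_t+\hat N_tD_t^2/(4\kappa)$.

Let $r=f^{(m)}+32b[\hat N_t]\in[0,65]$ and $\chi=65HMD_t^2/\kappa$. Then $\sum_x\chi(x)=65H\beta_t/\kappa$. Since $\tilde V_t\in[0,65H]$,
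$$\min\{65H,\ r+P_\star\tilde V_t-\chi\}\le\tilde Q_t\le r+260H\phi_\kappa(\hat N_t)+P_\star\tilde V_t+\chi.$$
Values for the reward $r$ never exceed $65H$. Backward induction on the left inequality therefore gives $\langle q^\pi,r\rangle\le\tilde V_t(s_0)+\sum_x\chi(x)$. Unroll the right inequality along $\pi_t$, and use (5) and $N_t\le N_{n+1}$. We get
$$\langle q^\pi,f^{(m)}+16b[N_{n+1}]\rangle-\langle q^{\pi_t},f^{(m)}\rangle\le\big\langle q^{\pi_t},64b[N_t]+520H\phi_\kappa(N_t)\big\rangle+\frac{130H\beta_t}{\kappa}.$$
If $t$ is not good, the left side is at most $33H\le66H(1+\beta_t)/\min\{\lambda,\kappa\}$.

Let $\varepsilon_m$ be the average of these upper bounds over $t\le n$. A good $t$ exists only if $\lambda,\kappa\ge1$, in which case Lemma C.2 applies to every pair and every state. With Lemma 4.2(b), this gives
$$\mathbb E_c\varepsilon_m=O\Big(\frac{\lambda|S|(|A|+H)\iota+\kappa H|S||A|\iota}{n}+\frac{HL_{\mathcal P}}{\lambda}+\frac{HL_{\mathcal P}}\kappa\Big)=O\Big(\frac{\mathcal R(n)}n\Big).\qquad∎$$

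**Proof of Lemma 4.7.** Lemma 4.2 gives $\mathbb E_c\epsilon_t\le49L/\gamma_t\le B_t/(50T)$. Now fix a context and drop the subscript $t$. Let $\mathrm{pen}_x(y,p)$ be the penalty in (3), and define
$$\chi(x)=\mathrm{pen}_x(f_\star(x),P_\star(x))+\frac{1+\xi(x)}{H\gamma}.$$
Use $\hat N\le2N+2\xi$ for the reward part of the penalty and $\hat N\le2M+\xi$ for the dynamics part. Since both parts of $\rho^2$ are capped at $1/H$,
$$\gamma\sum_x\mathrm{pen}_x(f_\star(x),P_\star(x))\le(2\alpha+2\beta)+3\beta.$$
Hence $\sum_h\max_{x\in X_h}\chi(x)\le\epsilon$.

*Optimism.* The true reward and transition are feasible in (3) by Lemma 4.5. Allowing for the optimization error, $\tilde Q\ge f_\star+P_\star\tilde V-\chi$. By backward induction, $W=\tilde V-V^\star+\epsilon$ is nonnegative at every state. In particular, $o\le\epsilon$.

The bound on $Y$ is trivial if $\epsilon>H$. So assume $\epsilon\le H$, which gives $W\le2H$.

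*Recentering the penalty.* Fix $x=(s,\pi_t(s))$ and omit it from the notation. Let $(y,p)$ be the pair chosen in (3), and let $\rho_\star$ be its distance from $(f_\star,P_\star)$. The triangle inequality, $N\le2\hat N+2\xi$ and $\rho_\star^2\le2/H$ give
$$(1+N)\rho_\star^2\le4\gamma\,\mathrm{pen}(y,p)+4\gamma\,\mathrm{pen}(f_\star,P_\star)+(2+4\xi)/H.$$
Write $\rho_\star^2=\rho_R^2+\rho_P^2$ for its reward and dynamics parts. Then
$$\mathrm{pen}(y,p)\ge\frac{\rho_R^2+\rho_P^2}{4\omega}-\chi.\tag{8}$$

*Rewards.* Let $\Delta=y-f_\star$. We always have $\rho_R^2\ge\Delta^2/H$. If $0\le\Delta\le2\nu/\sqrt H$, then $\rho_R^2\ge\Delta^2/(4\nu^2)$. If $\Delta>2\nu/\sqrt H$, then $\Delta\le u^R$. By AM–GM,
$$\Delta-\frac{\rho_R^2}{4\omega}\le\psi.\tag{9}$$

*Dynamics.* Let $p'=\min\{p,\theta P_\star\}$ coordinatewise. The mass of $p-p'$ is at most $u^P$, so
$$\mathrm{TV}(p,P_\star)\le2/H+u^P,\qquad pW\le\theta P_\star W+2Hu^P.\tag{10}$$
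If $u^P>1/H$, then $(p-P_\star)V^\star\le3Hu^P$.

Otherwise, $D=D(p,P_\star)$ satisfies $D^2\le6/H$, so $\rho_P^2\ge D^2/6$. Coordinatewise, $|p'-P_\star|\le3\sqrt{P_\star}\,|\sqrt p-\sqrt{P_\star}|$. Centering $V^\star$ at $P_\star V^\star$ and applying Cauchy–Schwarz gives $(p-P_\star)V^\star\le3\sigma D+Hu^P$. In both cases,
$$(p-P_\star)V^\star-\frac{\rho_P^2}{4\omega}\le54\sigma^2\omega+3Hu^P.\tag{11}$$

*Recursion.* The Bellman equations and (8)–(11) give
$$W(s)+\mathrm{gap}(x)=\Delta+(p-P_\star)V^\star-\mathrm{pen}(y,p)+pW\le\chi(x)+g(x)+\theta P_\star W.$$
Unroll along $\pi_t$, using $W(s_H)=\epsilon$ and $1\le\theta^h\le3$. This yields
$$Y\le W(s_0)+\mathrm{reg}(\pi_t)\le6\epsilon+3\langle q^{\pi_t},g\rangle.\qquad∎$$

### B.5 Regret Bound (Step 4)

**Proof of Lemma 4.8.** Given the history and the context, $J_t$ has mean $Y_t-o_t$. Moreover,
$$G_t-V^\star(s_0)=\sum_h\big(r_h+V^\star(s_{h+1})-Q^\star(x_h)\big)-\sum_h\mathrm{gap}(x_h),$$
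where $r_h$ is the observed reward. The first sum is a martingale with second moment at most $\sum_x(\nu^2+\sigma^2(x))$. The second has second moment at most $2H\,\mathrm{reg}(\pi_t)$, because the expected sum of the remaining gaps is at most $H$ from any state. Therefore, conditionally on the history,
$$\mathbb E J_t^2\le2\mathcal V_\nu+5H\,\mathbb E_c(Y_t+o_t).$$

Let $\Sigma_k=\sum_{t\le k}\mathbb E_c(Y_t+o_t)$. Apply Lemma C.1(iii) to $\pm\eta J_t$, with $\eta=\min\{1/(50H),\sqrt{L_0/(T\mathcal V_\nu)}\}$. For all $k\le T$,
$$\Big|\sum_{t\le k}\big(J_t-\mathbb E_c(Y_t-o_t)\big)\Big|\le\Sigma_k/10+\Gamma.\tag{12}$$
We have $\sum_{t\le k}J_t\le B_{k+1}$, and Lemma 4.7 gives $\sum_{t\le k}\mathbb E_co_t\le B_{k+1}/50$. So $0.9\,\Sigma_k\le1.04B_{k+1}+\Gamma$, and
$$\Sigma_k\le1.2(B_{k+1}+\Gamma).\tag{13}$$
The first claim follows from $\mathrm{reg}(\pi_t)\le Y_t$ and Lemma C.1(ii).

For the second claim, write $B=B_{T+1}$ and $R=\mathcal R_{\rm var}\ge1$, and suppose $B>R$. Let $\tau$ be the first index with $B_\tau>R$. Then $\sum_{t<\tau}J_t\le R+H$, and $B=\sum_{t\le k}J_t$ for some $k\ge\tau-1$. Apply (12) at $k$ and at $\tau-1$, followed by (13) and Lemma 4.7:
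$$B\le R+H+0.36B+3\Gamma+3\sum_{t=\tau}^T\mathbb E_c\langle q^{\pi_t},g_t\rangle.$$
For $t\ge\tau$ we have $\gamma_t\le2500TL/R$. By Lemmas C.2 and 4.5, the last sum is
$$O\Big(\frac{T\mathcal V_\nu L\iota}R+H^2|S|d_{\mathcal P}L\iota^2+\min\Big\{Hd_{\mathcal F}L\iota^2,\ \frac{TH|S||A|L\iota}R\Big\}\Big)=O(R).$$
Hence $B=O(R)$. In total we excluded nine events, each of probability at most $\delta/(10T)$. ∎

### B.6 Lower Bounds

**Proof of Proposition 3.4.** Let $k$ be the largest power of two with $k\le|S|/4$. The assumptions imply $k\ge16$. Begin with a deterministic binary tree that has $k$ leaves and no rewards. Call each of the $k|A|$ leaf-action pairs an *arm*. Every arm leads to one of three deterministic chains, each lasting the remaining $H-1-\log_2k\ge H/2$ steps. This uses at most $2k+3H\le|S|$ states.

(a) Use one context and two of the chains, with total rewards $0$ and $y=2\sqrt{v/(k|A|)}\le H/2$. Each arm reaches the better chain with probability $1/2$, except that one unknown arm has an advantage of $\frac14\sqrt{k|A|/T}$. Then $\mathcal V\le k|A|y^2/4=v$. The Eluder dimension is at most the number of points where models disagree, which is $k|A|$. On this Bernoulli bandit, every learner has expected regret $\Omega(\sqrt{k|A|T})$ for some choice of the arm (Auer et al., 2002, Appendix A). Multiply by $y$.

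(b) Let the chains pay $0$, $1/2$ and $1$ per step. Half of the arms are safe and lead to the middle chain. The other $K=k|A|/2\ge16$ arms are risky. Take $n=\lfloor\min\{d/K,\sqrt{T/K}\}\rfloor\ge1$ equally likely contexts.

In the model $P_0$, all risky arms lead to the worst chain. For a context and risky arm $z$, the model $P_z$ differs from $P_0$ only in sending $z$ to the best chain. The class of all $P_z$ has size and Eluder dimension at most $nK\le\min\{d,T\}$.

Draw $z$ uniformly, and couple the runs under $P_z$ and $P_0$. They agree until $z$ is played. With probability at least $1/2$, $z$ is not among the first $nK/2$ risky plays of the run under $P_0$. Since $T/n\ge nK\ge16$, Chebyshev's inequality shows that the context of $z$ occurs at least $nK/2$ times with probability at least $3/4$.

On both events, the learner either makes $nK/2$ unsuccessful risky plays or never plays $z$. Either way, it loses at least $H/4$ in each of $nK/2$ episodes. Its expected regret is at least $HnK/32$, as required.

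(c) Use the construction of (b) with $n=\lfloor\sqrt{T/K}\rfloor$, the class $\{P_0,P_z\}$ and the true model $P_z$. Let the oracle break ties toward $P_0$. Until $z$ is played, every call on observed transitions returns $P_0$, so the coupling in (b) applies unchanged. ∎

## C Auxiliary Lemmas

Ville's inequality states that a nonnegative supermartingale started at $1$ ever exceeds $e^l$ with probability at most $e^{-l}$.

**Lemma C.1.** Let $(Z_t)$ be adapted, and let $\mathbb E_t$ denote expectation given the past. Each statement below holds for all $k$ with probability at least $1-e^{-l}$.

- (i) If $Z_t\in[0,1]$, then $\sum_{t\le k}\mathbb E_tZ_t\le2\sum_{t\le k}Z_t+2l$.
- (ii) If $Z_t\in[0,1]$, then $\sum_{t\le k}Z_t\le2\sum_{t\le k}\mathbb E_tZ_t+l$.
- (iii) If $|Z_t|\le1$, then $\sum_{t\le k}(Z_t-\mathbb E_tZ_t)\le\sum_{t\le k}\mathbb E_tZ_t^2+l$.

*Proof.* On the respective ranges, $e^{-z}\le1-z/2$, $e^z\le1+2z$ and $e^z\le1+z+z^2$. Take conditional expectations, use $1+y\le e^y$, and apply Ville's inequality. ∎

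**Lemma C.2.** If $a\ge1$, $q_t\in[0,1]$ and $N_t=\sum_{i<t}q_i$, then $\sum_{t\le n}q_t/(a+N_t)\le2\log(1+n)$.

*Proof.* Since $y\le2\log(1+y)$ on $[0,1]$, the $t$-th term is at most $2\log\frac{a+N_{t+1}}{a+N_t}$. The sum telescopes. ∎
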